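# The Hold Limit of Coarse-Grained Guidance with an Imprecise Driver

Claude

*Autonomous unpublished manuscript*

**Abstract.** In coarse-grained guidance, one driver on a ring road of $n$ vehicles receives an acceleration instruction every $\Delta$ seconds. Existing theory certifies hold lengths $\Delta$ for particular controllers. This article bounds the longest hold that any controller can achieve when the guided driver makes bounded errors. Traffic starts in uniform flow, and the other drivers exactly obey a string-unstable Optimal Velocity Model. Let $\rho\ge2$ be the ratio of the largest instruction to the largest error. For the nonlinear model and large $n$, the longest hold that keeps the root sum of squares of the peak spacing errors below a small fixed tolerance is of order $(\log\rho)/n$. For the linearized model, the longest collision-free hold is asymptotic to $(\log\rho)/(nh)$ as first $n\to\infty$ and then $\rho\to\infty$. Here $h$ is an explicit integral of the logarithmic gain of one driver.

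## I. INTRODUCTION

Stop-and-go waves waste time and fuel, and experiments show that one controlled vehicle can suppress them [2]. Since automated vehicles remain rare, Sridhar and Wu [3] proposed giving this task to a human driver who receives occasional instructions. Li, Dong and Wu [1] developed a stability theory for such *coarse-grained guidance*. Its central quantity is the *hold limit*, the longest admissible time between instructions.

Their conditions are sufficient ones, they concern linear feedback on the linearized ring, and they do not account for collisions. Their experiments show that redesigning the controller nearly triples the hold limit, after which collisions prevent further gains. This raises the question of how long the best possible controller can hold an instruction.

Stability alone gives no limit. The instruction that returns the guided vehicle to the equilibrium speed in one hold stabilizes the linearized ring for every $\Delta$. A limit appears once the driver is imprecise and the resulting waves must stay small. Each error grows exponentially as it passes through the following vehicles, so later instructions must cancel its amplified frequencies to exponential accuracy.

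We study a string-unstable ring that starts in uniform flow and in which only the guided driver errs. Let $\rho>1$ be the ratio of the instruction bound to the error bound. Our contributions, all for large $n$ at fixed density, are:

- **A limit for every controller.** In the nonlinear model, no controller keeps the total wave amplitude below a small constant if $\Delta$ exceeds a constant multiple of $\log(1+\rho)/n$. The total amplitude is the root sum of squares of the peak spacing errors. The amplitude threshold does not depend on how small the errors are.
- **A controller of matching order.** For $\Delta\le c(\log\rho)/n$, an explicit controller keeps the total amplitude of the nonlinear ring at $O(1/n)$, although the errors do not shrink with $n$. It uses the exact model and exact measurements.
- **The sharp constant for the linearized model.** The collision-free hold limit is asymptotic to $(\log\rho)/(nh)$ for large $\rho$. The traffic parameters enter only through the number $h$ in (4).

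## II. RELATED WORK

### A. Traffic stabilization with one vehicle

Cui et al. [4] and Zheng, Wang and Li [5] study stabilization of the linearized ring by one continuously controlled vehicle. Hayat, Piccoli and Truong [6] prove local stabilization of a nonlinear ring. Lower bounds on disturbance growth in vehicle strings appear in [7], [8]. Nishi [9] gives string stability conditions under which a jam-absorbing vehicle creates no secondary jams. These works do not bound the hold length.

### B. Guidance as sampled-data control

The analysis in [1] uses Lyapunov and Lyapunov–Krasovskii methods, which are surveyed in [10]. It includes an ultimate bound under magnitude errors, with constants whose dependence on $n$ is not determined. We know of no earlier upper bound on the hold limit that covers all controllers.

### C. Data rates and noise shaping

Our upper bound compares volumes, as data-rate theorems do [11]. Ranade and Sahai [12] treat imprecise actuation as a limit on capacity. Those results measure instability in time, whereas the guided ring has no eigenvalue with positive real part. Its instability is along the line of vehicles. To handle the nonlinearity we adapt the Dirichlet quotient argument of Bardos and Tartar [13], with the vehicle index in place of time.

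Our controller uses noise shaping. The trade-off between attenuation and a logarithmic integral is that of Gerzon and Craven [14]. Exponentially accurate shaping is due to Güntürk [15] and was improved in [16]. The splitting (13) is the binomial device familiar from maximally flat filters and wavelets [17]. The new steps are the volume estimate for a nonlinear string and the cancellation of its nonlinear terms uniformly in $n$.

## III. PRELIMINARIES

Vehicles $0,\dots,n-1$ drive on a ring of length $ns^*$. Vehicle $i$ has speed $v_i$ and spacing $s_i$ to vehicle $i-1$, with indices taken modulo $n$. Vehicle $0$ is guided. The others obey the Optimal Velocity Model (OVM) [18] in the form used in [1]:

$$\dot v_i=\alpha\,(V(s_i)-v_i)+\beta\,(v_{i-1}-v_i),\qquad \alpha,\beta>0. \tag{1}$$

We assume that $V$ is globally Lipschitz and $C^2$ near $s^*$, with $V'(s^*)>0$. Put $v^*=V(s^*)$ and $a_1=\alpha V'(s^*)$. A *model constant* depends only on $\alpha,\beta,V,s^*$.

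Let $y_i$ be the displacement of vehicle $i$ from its position in uniform flow, so that $\tilde s_i:=s_i-s^*=y_{i-1}-y_i$. We write $\lambda$ for the Laplace variable. A transfer function applied to a signal denotes the response from rest. Define

$$\chi(\lambda)=\lambda^2+(\alpha+\beta)\lambda+a_1,\qquad G(\lambda)=\frac{\beta\lambda+a_1}{\chi(\lambda)}.$$

Then (1) becomes

$$y_{j+1}=Gy_j+\chi^{-1}\nu_j,\qquad \nu_j=\alpha\,(V(s_{j+1})-v^*)-a_1\tilde s_{j+1}, \tag{2}$$

for $0\le j\le n-2$. Near equilibrium $|\nu_j|\le C\tilde s_{j+1}^2$. The *linearized model* sets $\nu_j=0$. We fix $\sigma\in(0,1/2]$ so that $G$ has no zero or pole in $\Pi=\{\operatorname{Re}\lambda\ge-\sigma\}$.

Throughout, the OVM is *string unstable*, meaning that $\omega_c^2:=\alpha(2V'(s^*)-\alpha-2\beta)>0$. Since

$$|G(\mathrm i\omega)|^{-2}=1-\frac{\omega^2(\omega_c^2-\omega^2)}{a_1^2+\beta^2\omega^2}, \tag{3}$$

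a driver amplifies exactly the frequencies $0<|\omega|<\omega_c$. Define

$$h=\frac1\pi\int_0^{\omega_c}\log|G(\mathrm i\omega)|\,d\omega>0. \tag{4}$$

## IV. COARSE-GRAINED GUIDANCE MODELING

The ring starts in uniform flow. Let $t_k=k\Delta$. A *guidance law* is any deterministic rule that chooses an instruction $\mu_k\in[-\bar u,\bar u]$ from the trajectories of all vehicles on $[0,t_k]$. The guided driver executes

$$\ddot y_0(t)=\mu(t)+d(t),\qquad \mu(t)=\mu_k\ \text{ on }[t_k,t_{k+1}). \tag{5}$$

The *magnitude error* $d$ is any measurable function with $|d|\le\bar d$. This is the nonvanishing error of [1], restricted to the guided driver. The bounds $\bar u>\bar d>0$ do not depend on $n$, and $\rho=\bar u/\bar d$.

**Definition 1.** The *total amplitude* of a trajectory is

$$\mathcal A=\Big(\sum_{i=0}^{n-1}\sup_t\tilde s_i(t)^2\Big)^{1/2}.$$

The *hold limit* $\Delta_n(m)$ is the supremum of the $\Delta$ for which some guidance law ensures $\mathcal A\le m$ in the nonlinear model, for every error. The *linearized hold limit* $\Delta_n^{\rm lin}$ is the supremum of the $\Delta$ for which some law keeps all spacings positive in the linearized model, for every error.

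A tolerance $m<s^*$ excludes collisions. Propositions 1–3 below prove our main result.

**Theorem 1.** *Consider a string-unstable OVM under the guidance model (5), starting in uniform flow.*

*(a) There is a model constant $c>0$ with the following property. For each $h'\in(0,h)$ there is $m_0>0$, depending only on the model and $h'$, such that for $0<m\le m_0$,*

$$c\log\rho\ \le\ \liminf_{n\to\infty}n\Delta_n(m)\ \le\ \limsup_{n\to\infty}n\Delta_n(m)\ \le\ \frac{\log(1+\rho)}{h'}.$$

*(b) For each $\varepsilon>0$ there is $C_\varepsilon$, depending only on the model and $\varepsilon$, such that*

$$\frac{\log\rho-C_\varepsilon}{h+\varepsilon}\ \le\ \liminf_{n\to\infty}n\Delta_n^{\rm lin}\ \le\ \limsup_{n\to\infty}n\Delta_n^{\rm lin}\ \le\ \frac{\log(1+\rho)}{h}.$$

## V. HOLD LIMIT ANALYSIS

### A. An upper bound for every guidance law

There is no spectral gap between the amplified and the damped frequencies. The following lemma shows that growth nevertheless survives square-summable perturbations.

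**Lemma 1.** *Let $G$ be a normal operator of norm $M$ on a Hilbert space, and put $q(x)=\|Gx\|^2/\|x\|^2$. Suppose that*

$$\|x_i-Gx_{i-1}\|\le\varepsilon_i\|x_{i-1}\|\quad(1\le i<n),\qquad E:=\sum_i\varepsilon_i^2\le\tfrac14.$$

*If $\gamma\ge1$ and $q(x_0)\ge\gamma+8M^2E$, then $\|x_{n-1}\|\ge\gamma^{(n-1)/2}e^{-\sqrt n}\|x_0\|$.*

*Proof.* Let $\|x\|=1$ and $q=q(x)\ge1$, and let $x'=Gx+e$ with $\|e\|\le\varepsilon\le1/2$. Put $D=G^*G-q$. Then $D$ commutes with $G$, $\|D\|\le M^2$, and $\langle Dx,x\rangle=0$. Hence $\langle DGx,Gx\rangle=\|Dx\|^2$, and

$$\langle Dx',x'\rangle\ge\|Dx\|^2-2M\varepsilon\|Dx\|-M^2\varepsilon^2\ge-2M^2\varepsilon^2.$$

Since $\|x'\|\ge1/2$, we get $q(x')\ge q-8M^2\varepsilon^2$. By induction $q(x_i)\ge\gamma$ for all $i$, so $\|x_i\|\ge\sqrt\gamma\,(1-\varepsilon_i)\|x_{i-1}\|$. Finally, $\prod(1-\varepsilon_i)\ge e^{-2\sum\varepsilon_i}\ge e^{-\sqrt n}$. ∎

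We also use a consequence of Szegő's eigenvalue distribution theorem [19]. If $\Psi$ is real, even and continuous on $[-\pi,\pi]$, then the $N\times N$ Toeplitz matrix with symbol $\Psi$ has at least $N|\{\Psi>0\}|/2\pi-o(N)$ positive eigenvalues.

**Proposition 1.** *The upper bounds in Theorem 1 hold.*

*Proof.* Fix $h'\in(0,h)$ and put $\varepsilon=\pi(h-h')/(4\omega_c)$. Let $\tau>0$, and suppose that for infinitely many $n$ some law succeeds with a hold $\Delta\ge\tau/n$. We show that $\tau h'\le\log(1+\rho)$. In the linearized case no restriction on $h'$ arises, so we may then let $h'\uparrow h$.

A law with hold $\Delta$ is also a law with hold $\Delta/k$ for each positive integer $k$. We may therefore assume $\tau\le n\Delta\le2\tau$. Fix a large $n$ and a horizon $T=N\Delta$. We let $N\to\infty$ first.

*Step 1: the admissible inputs have large volume.* Identify $u\in\mathbb R^N$ with the acceleration $\ddot y_0=u_k$ on $[t_k,t_{k+1})$. Let $\mathcal U$ be the set of $u\in[-\bar u-\bar d,\bar u+\bar d]^N$ whose trajectory has total amplitude at most $m$ on $[0,T]$. In the linearized case, require instead that $|\tilde s_0|\le m:=ns^*$ on $[0,T]$, which holds whenever all spacings are positive. In both cases $\mathcal U$ is compact.

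Consider errors that are constant on each hold. After any prefix $u_0,\dots,u_{k-1}$ generated by the law, every $u_k\in[\mu_k-\bar d,\mu_k+\bar d]$ is possible, and every completed sequence lies in $\mathcal U$. Backward induction on the sections of $\mathcal U$, using Fubini's theorem, gives

$$\operatorname{vol}\mathcal U\ge(2\bar d)^N. \tag{6}$$

*Step 2: comparing two admissible inputs.* Let $B$ be the quadratic B-spline on $[0,3]$, so that $B''$ takes the values $1,-2,1$. Consider the splines

$$x_0(t)=\sum_{k=0}^{N'-1}b_kB(t/\Delta-k),\qquad N'=N-2-\lceil C_*n/\Delta\rceil,$$

where the model constant $C_*$ is chosen below. They are supported in $[0,T-C_*n]$. Their second derivatives form a subspace $W\subset\mathbb R^N$.

Suppose that two points of $\mathcal U$ differ by $\ddot x_0\in W$. Let $x_i$ be the difference of the corresponding displacements of vehicle $i$. By (2) and the mean value theorem,

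$$x_i=Gx_{i-1}+\chi^{-1}\big[e_i\,(x_{i-1}-x_i)\big],\qquad \sum_i\sup_te_i(t)^2\le Cm^2. \tag{7}$$

In the linearized case $e_i=0$. Continue the $x_i$ beyond $T$ by (7) with $e_i=0$, and by zero for $t<0$.

Each $x_i$ lies in both $L^2(dt)$ and $L^2(e^{2\sigma t}dt)$, and $G$ and $\chi^{-1}$ are bounded on both spaces. For small $m_0$, (7) shows that in either space the norm of $x_i$ is at most a model constant $C$ times that of $x_{i-1}$. Write $\|\cdot\|$ for the unweighted norm. The weighted estimate gives

$$\|x_{n-1}\|_{L^2(T,\infty)}\le C^ne^{-\sigma C_*n}\|x_0\|\le\|x_0\|$$

for a suitable $C_*$. On $[0,T]$ we have $|x_{n-1}-x_0|\le2m$, because $y_{n-1}-y_0=\tilde s_0$. Thus

$$\|x_{n-1}\|\le2\|x_0\|+2m\sqrt T.$$

The Fourier multiplier $G$ is normal on $L^2(\mathbb R)$. By (7), Lemma 1 applies with $E\le Cm^2$, or with $E=0$ in the linearized case. Choose $m_0$ so that $E\le1/4$ and $8M^2E\le2\varepsilon$. For large $n$ and each integer $j\ge1$, the lemma with $\gamma=e^{2j\varepsilon}$ yields

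$$q(x_0)>e^{2(j+1)\varepsilon}\quad\Longrightarrow\quad\|x_0\|\le4m\sqrt T\,e^{-j\varepsilon(n-1)+\sqrt n}. \tag{8}$$

*Step 3: counting the amplified directions.* Diagonalize the forms $\|Gx_0\|^2$ and $\|x_0\|^2$ on $W$ simultaneously. Let $W_j$ be the span of the eigenvectors with $q>e^{2(j+1)\varepsilon}$. Then $W_1\supset W_2\supset\dots\supset W_{J+1}=\{0\}$, where $J$ depends only on the model and $\varepsilon$.

In the coefficients $b$, the form $\|Gx_0\|^2-\gamma\|x_0\|^2$ is Toeplitz with symbol

$$\Psi(\vartheta)=\Delta\sum_{p\in\mathbb Z}\big(|G(\mathrm i\vartheta_p/\Delta)|^2-\gamma\big)\Big(\frac{\sin(\vartheta_p/2)}{\vartheta_p/2}\Big)^6,\qquad\vartheta_p=\vartheta+2\pi p.$$

For $|\omega|\le\omega_c$ we have $\Psi(\omega\Delta)/\Delta=|G(\mathrm i\omega)|^2-\gamma+O(\Delta^2)$. Szegő's theorem and Sylvester's law of inertia give, for large $n$,

$$\dim W_j\ge\frac T{2\pi}\big|\{\omega\in\mathbb R:\log|G(\mathrm i\omega)|>(j+2)\varepsilon\}\big|-o(T).$$

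Summing over $j$,

$$\varepsilon\sum_{j\ge2}\dim W_j\ge\frac T{2\pi}\int_{\mathbb R}\big(\log|G(\mathrm i\omega)|-4\varepsilon\big)_+d\omega-o(T)\ge h'T-o(T). \tag{9}$$

The same Fourier computation gives $\|x_0\|^2\ge(2/\pi)^6\Delta|b|^2$. The Euclidean norm of $\ddot x_0$ in $\mathbb R^N$ is at most $4\Delta^{-2}|b|$. By (8), the intersection of $\mathcal U$ with any translate of $W_j$ therefore has diameter at most $\sqrt N\,\delta_j$, where

$$\delta_j=Cm\Delta^{-2}e^{-j\varepsilon(n-1)+\sqrt n}.$$

*Step 4: the admissible inputs have small volume.* We need two elementary bounds. First, a $k$-dimensional ball of radius $\sqrt N$ has volume at most $e^{\pi N/n}n^{k/2}$, by comparison with the integral of $e^{-\pi|x|^2/n}$. Second, an orthogonal projection of the unit cube onto a subspace of codimension $k$ has volume at most $\binom Nk\le e^{N/n}n^k$. Indeed, that volume is a sum of $\binom Nk$ absolute determinants, each at most one.

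Project $\mathcal U$ onto $W_1^\perp$, and apply Fubini's theorem successively to the spaces $W_j\ominus W_{j+1}$, of dimensions $k_j$. This gives

$$\operatorname{vol}\mathcal U\le(2\bar u+2\bar d)^N\,e^{(1+\pi J)N/n}\prod_{j=1}^J\Big(\frac{n^{3/2}\delta_j}{2\bar u+2\bar d}\Big)^{k_j}.$$

For large $n$ the $j$-th fraction is at most $e^{-(j-1)\varepsilon n}$. Moreover, $\sum_j(j-1)k_j=\sum_{j\ge2}\dim W_j$. Combining this with (6) and (9), and letting $N\to\infty$, we obtain

$$n\Delta\,h'\le\log(1+\rho)+(1+\pi J)/n.$$

Letting $n\to\infty$ completes the proof. ∎

The bound compares two rates. The followers shrink the logarithmic volume of admissible inputs by about $nh$ per second. Each instruction can reduce the logarithmic volume of possible inputs by at most $\log(1+\rho)$.

### B. A shaping rule and the linearized limit

To approach this bound, the instructions must move the driver's errors to frequencies that the followers damp. The next lemma imitates a continuous-time filter $f^n$ with held instructions. It is proved in the Appendix.

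**Lemma 2.** *Let $f$ be a real rational function with no zero or pole in $\Pi$. Suppose that $|f|\le1$ on $\Pi$ and that $f(\lambda)=1-2\kappa/\lambda+O(\lambda^{-2})$ at infinity, with $\kappa>0$. For each $\kappa'>\kappa$ there is $C_0$ with the following property.*

*For each $\tau>0$ there are $C_1$ and $n_0$ such that, for $n\ge n_0$ and $\Delta\le\tau/n$, there is a linear rule that computes $\mu_k$ from any bounded signal $d$ on $[0,t_k)$ and satisfies*

$$\|\mu\|_\infty\le(1+C_0\tau e^{\kappa'\tau})\,\|d\|_\infty, \tag{10}$$

$$\big\|\lambda^{-2}Y\,(\mu+d)\big\|_\infty\le\frac{C_1}n\,\sup_\Pi|Yf^n|\;\|d\|_\infty \tag{11}$$

*for every real rational $Y$ that is bounded on $\Pi$.*

A guidance law can apply this rule, because the past speed of vehicle $0$ determines the past errors.

**Proposition 2.** *The lower bound in Theorem 1(b) holds.*

*Proof.* Put $x=1/(1+\omega^2)$. The function $\Phi(x)=(|G(\mathrm i\omega)|^2-1)_+/x$ extends continuously to $[0,1]$. Choose a polynomial $p$ with $\Phi+\varepsilon\le p\le\Phi+2\varepsilon$ there. Spectral factorization gives a real rational $f$, with all zeros and poles in the open left half-plane, such that

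$$f(\infty)=1,\qquad|f(\mathrm i\omega)|^{-2}=1+xp(x).$$

On the imaginary axis, $|f|$ and $|fG|$ are at most $1-c'x$ for some $c'>0$. The derivatives of $f$ and $fG$ are $O(x)$ in a strip around the axis. After decreasing $\sigma$, the maximum principle shows that $|f|\le1$ and $|fG|\le1$ on $\Pi$, and $f$ has no zero or pole there. Integrating $\log f$ around the right half-plane gives

$$\kappa=-\frac1{2\pi}\int_{\mathbb R}\log|f(\mathrm i\omega)|\,d\omega\le h+\varepsilon/2.$$

Apply Lemma 2 with $\kappa'=h+3\varepsilon/4$. Since $y_i=\lambda^{-2}G^i(\mu+d)$ and $|G^if^n|\le1$, (11) gives $|y_i|\le C_1\bar d/n$ for every $i$. So there is no collision when $n$ is large. The factor in (10) is at most $e^{C_\varepsilon+(h+\varepsilon)\tau}$ for a suitable $C_\varepsilon$. Hence $|\mu_k|\le\bar u$ whenever $0<\tau\le(\log\rho-C_\varepsilon)/(h+\varepsilon)$. ∎

### C. A guidance law for the nonlinear ring

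The preceding argument does not control the nonlinear model. The terms $\nu_j$ convert damped frequencies back into amplified ones, so the law must also cancel $\nu_j$, acting through $j$ intermediate vehicles. With the filter used below, this costs a factor of about $(Kn/j)^j$, while $\nu_j$ has size about $(j/K^2n)^j$. A sufficiently large constant $K$ makes the product summable.

**Proposition 3.** *There is a model constant $c>0$ such that, for all large $n$ and every $\Delta\le c(\log\rho)/n$, some guidance law ensures in the nonlinear model that*

$$\mathcal A=O(1/n),\qquad\sup_{i,t}|v_i(t)-v^*|=O(n^{-1/2})$$

*for every error. The implied constants and the threshold for $n$ depend on the model, $\bar u$ and $\bar d$.*

*Proof.* In Steps 1–3, $C$ denotes model constants.

*Step 1: filter and weights.* Choose $A\ge1$ with $A^{-1}\le|(\lambda+1)G|\le A$ on $\Pi$. Put

$$K=200A^3,\qquad\theta=\frac{\lambda+1}{\lambda+1+K},\qquad f=\theta^2,\qquad w_i=\Big(\frac AK\Big)^i\binom{2n}i^{-1/2}.$$

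On $\Pi$ we have $|\theta|^{-2}\ge1+K^2/|\lambda+1|^2$. So $f$ satisfies the hypotheses of Lemma 2, with $\kappa=K$. Raising this inequality to the power $2n$ and keeping one binomial term gives

$$|G^if^n|\le w_i\quad\text{on }\Pi,\qquad0\le i\le n. \tag{12}$$

For $i\le n$ the weights decrease and satisfy $w_i\le(A/K)^i$. Also $w_jw_{i-j}\le w_i$, since $\binom{2n}i\le\binom{2n}j\binom{2n}{i-j}$.

*Step 2: splitting the nonlinear terms.* For $0\le j\le n-2$ put

$$r=j+2,\qquad k=\lceil2n/r\rceil,\qquad\varphi=\theta^k,\qquad\Omega_j=kK\in[2nK/r,\ 4nK/r].$$

On $\Pi$ we have $|\varphi|\le1$ and $|1-\varphi|\le\min(2,\Omega_j/|\lambda+1|)$. Expand $1=(\varphi+(1-\varphi))^{2r}$ and define

$$Q_j=\sum_{p=r}^{2r}\binom{2r}p(1-\varphi)^p\varphi^{2r-p}. \tag{13}$$

Then, on $\Pi$,

$$|Q_j|\le8^r|1-\varphi|^r,\qquad|1-Q_j|\le8^r|\varphi|^r\le8^r|f|^n. \tag{14}$$

The law computes the signal

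$$\xi=-\sum_jR_j\nu_j,\qquad R_j=\frac{\lambda^2G^{-j}Q_j}{\beta\lambda+a_1},$$

from the measured spacings. It then applies the rule of Lemma 2, with $\kappa'=2K$, to $d-\xi$. Writing $\mu+d=(\mu+d-\xi)+\xi$ and solving (2), we obtain

$$y_i=\lambda^{-2}G^i(\mu+d-\xi)+\sum_jM_{ij}\nu_j, \tag{15}$$

where

$$M_{ij}=\frac{G^{i-j}(1-Q_j)}{\beta\lambda+a_1}\quad(j<i),\qquad M_{ij}=-\frac{G^{i-j}Q_j}{\beta\lambda+a_1}\quad(j\ge i).$$

All $R_j$ and $M_{ij}$ are strictly proper and have no pole in $\Pi$. In particular, the law is causal.

*Step 3: gains.* For such a filter $R$, let $\|R\|_1$ be the $L^1$ norm of its impulse response. The Cauchy–Schwarz inequality and Plancherel's theorem give $\|R\|_1\le C\|R(-\sigma+\mathrm i\,\cdot)\|_{L^2}$. From $\binom{2n}j\ge(2n/j)^j$ and $r^i\le e^ri!$ we get

$$w_j^2\,\Omega_j^j\le(2A^2/K)^j,\qquad\Omega_j^{-i}\le\frac{e^r\,i!}{(2nK)^i}\le e^rw_i. \tag{16}$$

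By (14),

$$|R_j|\le C(8A\Omega_j)^j\,\Omega_j\min(2,\Omega_j/|\lambda+1|).$$

The last factor has $L^2$ norm at most $\sqrt{8\Omega_j}$. Hence

$$\|R_j\|_1w_j^2\le Cn^{3/2}(16A^3/K)^j.$$

For $M_{ij}$ we use that $1/(\beta\lambda+a_1)$ is square integrable on the boundary of $\Pi$. If $j\ge i$, then (14) and (16) give

$$\|M_{ij}\|_1w_j^2\le C(16A)^j\,\Omega_j^{j-i}w_j^2\le C(32eA^3/K)^jw_i.$$

If $j<i$, then (12) and (14) give

$$\|M_{ij}\|_1w_j^2\le C\,8^jw_{i-j}w_j^2\le C(8A/K)^jw_i.$$

All three geometric ratios are below $1/2$. Therefore

$$\sum_j\|R_j\|_1w_j^2\le Cn^{3/2},\qquad\sum_j\|M_{ij}\|_1w_j^2\le Cw_i. \tag{17}$$

*Step 4: closing the estimate.* Put $c=1/(2C_0+4K)$, $\tau=c\log\rho$ and $\eta=\sqrt\rho\,\bar d$. The factor in (10) is then at most $e^{(C_0+2K)\tau}=\sqrt\rho$. Suppose that on some interval $[0,T]$,

$$|y_i|\le2C_1\eta\,w_i/n\qquad\text{for all }i. \tag{18}$$

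For large $n$ this implies $|\nu_j|\le C_2w_j^2/n^2$, with $C_2$ independent of $n$, $j$ and $T$. By (17), $|\xi|\le CC_2n^{-1/2}$, so $|d-\xi|\le\eta$ on $[0,T]$ when $n$ is large.

By causality and (10), the instructions issued up to time $T$ are bounded by $\sqrt\rho\,\eta=\bar u$. By (11), (12), (15) and (17),

$$|y_i|\le\Big(\frac{C_1\eta}n+\frac{CC_2}{n^2}\Big)w_i\quad\text{on }[0,T].$$

For large $n$ this is strictly stronger than (18). Since $y_i(0)=0$, continuity shows that (18) holds for all time. As $\sum_iw_i^2\le2$, we conclude that $\mathcal A=O(1/n)$.

Finally, $y_0=O(1/n)$ and $|\ddot y_0|\le\bar u+\bar d$, so Taylor's formula gives $\dot y_0=O(n^{-1/2})$. By (1), $\|\dot y_i\|_\infty\le\frac\beta{\alpha+\beta}\|\dot y_{i-1}\|_\infty+O(1/n)$, which gives the same bound uniformly in $i$. ∎

This completes the proof of Theorem 1.

## VI. EXTENSIONS TO OTHER HUMAN LIMITATIONS

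### A. Reaction delay

**Corollary 1.** *Fix an integer $\ell\ge0$, and suppose that $\mu_k$ may depend only on the trajectories up to time $t_{k-\ell}$. Then Theorem 1 remains valid, with $c$ and $C_\varepsilon$ also depending on $\ell$.*

*Proof.* A delayed law is a guidance law, so the upper bounds persist. The Appendix proves Lemma 2 with this delay, and the proofs of Propositions 2 and 3 are unchanged. ∎

### B. Finitely many instructions

**Corollary 2.** *Suppose that the instructions are restricted to $q\ge2$ values, symmetric about zero and spaced $2\delta$ apart, and that $\bar d\le\delta/2$. Then the conclusions of Proposition 3 hold for large $n$ and $\Delta\le c\log(2q/3)/n$.*

*Proof.* Use the law of Proposition 3 with instruction bound $q\delta$ and error bound $3\delta/2$, and round each instruction to the nearest permitted value. Rounding adds at most $\delta$ to the error. By induction over the holds, both bounds are respected. ∎

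In particular, the two instructions "accelerate" and "brake" suffice with a hold of order $1/n$.

## VII. NUMERICAL ILLUSTRATION

The default parameters of [1] are $\alpha=0.6$, $\beta=0.9$ and $V'(s^*)=\pi/2$. They give $\omega_c\approx0.667\ \mathrm s^{-1}$, and quadrature of (4) gives $h\approx2.8\times10^{-3}\ \mathrm s^{-1}$. For $\rho=10$, the asymptotic upper bound on $n\Delta_n^{\rm lin}$ is about $870$ seconds. This is a large-$n$ value and is not a prediction for the twenty-vehicle experiments of [1].

Near the string stability threshold, (3) gives

$$h\sim\frac{\omega_c^5}{15\pi a_1^2}.$$

The coefficient $1/h$ thus grows like $(2V'(s^*)-\alpha-2\beta)^{-5/2}$. This quantifies the role of the instability margin, which [1] uses as an empirical proxy for the hold limit.

## VIII. CONCLUSION

With an imprecise guided driver and exact string-unstable followers, the best hold length on a long ring is of order $(\log\rho)/n$ for $\rho\ge2$. Doubling the number of vehicles halves it, and restoring it requires squaring the driver's precision ratio, up to constants.

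Three questions remain open. First, we do not know whether the nonlinear ring attains the constant $1/h$; our $c$ is not optimized. Second, the nonlinear upper bound shows that the total amplitude exceeds a fixed threshold, and it does not establish a collision or a large error at one vehicle. Third, errors by the unguided drivers can only lower the hold limit, so the upper bounds still apply to them, but our controllers are not claimed to tolerate such errors.

## APPENDIX

### Proof of Lemma 2

We allow a delay of $\ell$ holds; the lemma is the case $\ell=0$. Constants $C$ depend on $f,\sigma,\kappa',\ell$, and constants $C_\tau$ may also depend on $\tau$. Throughout, $n$ is large in terms of these data. Define

$$[d]_\Delta=\sup_k\ \sup_{0\le t\le\Delta}\frac1\Delta\Big|\int_{t_k}^{t_k+t}d\,\Big|\ \le\ \|d\|_\infty.$$

Steps 1–3 construct a rule that satisfies (11) and

$$\|\mu\|_\infty\le Ce^{\kappa'\tau}[d]_\Delta. \tag{19}$$

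Step 4 deduces (10).

*Step 1: a discrete version of the filter.* Put

$$\Lambda(z)=\frac2\Delta\,\frac{1-z}{1+z},\qquad S(z)=f(\Lambda(z))^n,\qquad F(z)=(1-z)^4S(z).$$

We need three estimates.

(i) If $|z|\le2$ and $|1-z|\ge1/2$, then $1/\Lambda=O(\Delta)$. The expansion of $f$ at infinity gives

$$S(z)=\exp\Big(-\kappa n\Delta\,\frac{1+z}{1-z}+O(n\Delta^2)\Big),$$

and $n\Delta^2\le\tau^2/n$ tends to zero.

(ii) On $|z|=1$, the function $F$ and its first two derivatives are bounded by $C(1+\tau)^2$. To see this, note that $f(\Lambda)-1$ is a fixed linear combination of positive powers of the functions

$$\frac1{\Lambda+p}=\frac{\Delta(1+z)}{2(1-z)+p\Delta(1+z)},\qquad\operatorname{Re}p>0.$$

On the circle $\Lambda$ is imaginary, so $|\Lambda+p|\ge(1+|\Lambda|)/C$. The last denominator therefore has modulus at least $(\Delta+|1-z|)/C$. It follows that the $j$-th derivative of $f(\Lambda(z))$ is $O(\Delta|1-z|^{-j-1})$ for $j=1,2$. Since $|f(\Lambda)|\le1$,

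$$|S|\le1,\qquad|S'|\le C\tau|1-z|^{-2},\qquad|S''|\le C(1+\tau)^2|1-z|^{-4},$$

which proves the claim.

(iii) If $\lambda\in\Pi$ and $|\lambda\Delta|\le1$, then $|S(e^{-\lambda\Delta})|\le e^{C\tau}|f(\lambda)|^n$. Indeed, $\Lambda(e^{-\lambda\Delta})=(2/\Delta)\tanh(\lambda\Delta/2)$ lies within spherical distance $O(\Delta)$ of $\lambda$. The function $\log|f|$ is Lipschitz in that metric near the compact set $\Pi\cup\{\infty\}$.

By (i) and (iii), $F$ has no pole in the disc $|z|\le e^{\sigma\Delta}$ and is bounded there by $C_\tau$.

*Step 2: correcting the error of one hold.* Let $d^0$ be the restriction of $d$ to one hold, shifted to $[0,\Delta)$, and let $\hat d^0$ be its Laplace transform. On the disc $|1-z|<1$ define

$$\psi(z)=\frac{\lambda\,\hat d^0(\lambda)}{z^{1+\ell}(1-z)},\qquad\lambda=-\frac{\operatorname{Log}z}\Delta.$$

This function is holomorphic. Fix $1/2<r_1<r_2<1$ with $\kappa(2/r_1-1)<\kappa'$. On $|1-z|\le r_2$ we have $|\lambda\Delta|\le C$, and integration by parts gives $|\hat d^0|\le C\Delta[d]_\Delta$. Hence $|\psi|\le C[d]_\Delta$ there.

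By (i), $F$ has no zero or pole in the annulus $r_1\le|1-z|\le r_2$. For $p=1,2$ put

$$J_p(z)=\frac1{2\pi\mathrm i}\oint_{|w-1|=r_p}\frac{\psi(w)}{F(w)(w-z)}\,dw.$$

Cauchy's formula gives $\psi/F=J_2-J_1$ inside the annulus. The two expressions

$$g=\psi-FJ_2\quad(|1-z|<r_2),\qquad g=-FJ_1\quad(|1-z|>r_1) \tag{20}$$

therefore define one function. It is holomorphic near $|z|\le e^{\sigma\Delta}$, and by conjugation symmetry its Taylor coefficients $g_k$ at zero are real.

On both contours $\operatorname{Re}\frac{1+w}{1-w}\le2/r_1-1$, so (i) gives $|1/F|\le Ce^{\kappa\tau(2/r_1-1)}$. Use the first expression in (20) when $|1-z|\le(r_1+r_2)/2$, and the second otherwise. Then $z$ stays a fixed distance from the relevant contour. By (ii), the $C^2$ norm of $g$ on the unit circle is at most

$$C(1+\tau)^2e^{\kappa\tau(2/r_1-1)}[d]_\Delta\le Ce^{\kappa'\tau}[d]_\Delta.$$

Consequently $|g_k|\le Ce^{\kappa'\tau}[d]_\Delta/(1+k)^2$. The same choice of expressions gives $|g|\le C_\tau\|d\|_\infty$ on $|z|\le e^{\sigma\Delta}$.

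The rule responds to $d^0$ with the instruction $-g_k$, issued $k+1+\ell$ holds later, for each $k\ge0$. It adds these responses over all holds. This rule is linear, has the required delay, and satisfies (19).

*Step 3: the output bound.* With $z=e^{-\lambda\Delta}$, the signal $d^0$ together with its correction has Laplace transform

$$E(\lambda)=\hat d^0(\lambda)-\frac{z^{1+\ell}(1-z)}\lambda\,g(z).$$

Let $\lambda\in\Pi$. If $|\lambda\Delta|\le1/4$, then $|1-z|<1/2$ and $E=z^{1+\ell}(1-z)FJ_2/\lambda$, to which (iii) applies. If $|\lambda\Delta|>1/4$, then $|E|\le C_\tau\Delta\|d\|_\infty$ and $|f(\lambda)|^n\ge e^{-C\tau}$. In both cases,

$$|E(\lambda)|\le C_\tau\Delta\min(1,|\lambda\Delta|^2)\,|f(\lambda)|^n\,\|d\|_\infty.$$

Put $Z=\sup_\Pi|Yf^n|\,\|d\|_\infty$. Then $EY/\lambda^2$ is holomorphic on $\Pi$ and bounded by $C_\tau Z\Delta\min(\Delta^2,|\lambda|^{-2})$. Inverting the Laplace transform along $\operatorname{Re}\lambda=-\sigma$ shows that the response at time $t\ge0$ is at most $C_\tau Z\Delta^2e^{-\sigma t}$. Summing over the holds gives at most $C_\tau Z\Delta$. Since $\Delta\le\tau/n$, this proves (11).

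*Step 4: the instruction bound.* On hold $k$, let $\mu^0$ be minus the mean of $d$ over hold $k-1-\ell$, with $d=0$ at negative times. Put $d'=d+\mu^0$. The integrals over complete holds telescope, so

$$\|d'\|_\infty\le2\|d\|_\infty,\qquad\Big|\int_0^td'\Big|\le(\ell+1)\Delta\|d\|_\infty.$$

Let $p=\lceil1/(n\Delta)\rceil$ and $\Delta'=p\Delta$. Then $n\Delta'\le1+\tau$, and

$$[d']_{\Delta'}\le\frac{2(\ell+1)}p\|d\|_\infty\le2(\ell+1)\tau\|d\|_\infty.$$

Apply Steps 1–3 to $d'$, with hold $\Delta'$ and with $1+\tau$ in place of $\tau$. Call the resulting instructions $\mu^1$. The sum $\mu=\mu^0+\mu^1$ is constant on the original holds and has the required delay. By (19) it satisfies (10). Since $\mu+d=\mu^1+d'$, it also satisfies (11). ∎
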